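\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wmin}{w_{\min}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\lcm}{lcm}

\title{Who Keeps the Change?\\
\Large Weighted Envy-free Allocation with Subsidy in Whole Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

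\begin{abstract}
Subsidies can make an allocation of indivisible items \textbf{weighted
envy-free (WEF)}. We ask what happens when money is indivisible too, so
that values and subsidies are whole numbers of coins. With equal
entitlements this costs nothing. With different entitlements it can
multiply the required subsidy by an arbitrarily large factor, however
small the coin is relative to the items.

We consider additive valuations and rational entitlements. For every
entitlement vector we determine the worst-case subsidy up to a factor
$O(n)$, where $n$ is the number of agents. It depends on the greatest
common divisors obtained by splitting the agents into two groups. The
upper bound is non-constructive. We also characterize the entitlements
for which every allocation that can be made WEF with divisible money can
be made WEF with coins, and show that deciding this for a given allocation
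is NP-complete. The unbounded loss remains if envy of any fixed fraction
of a coin is tolerated, for a number of agents depending on that fraction.
It disappears when one full coin is tolerated.
\end{abstract}

\section{Introduction}
When a partnership is dissolved, its assets must be divided among partners
who own different numbers of shares. An outcome is \emph{weighted
envy-free (WEF)} if no partner thinks that another received more per
share. Indivisible assets may leave no such outcome, and a standard remedy
is a monetary subsidy. \citet{source} characterized the allocations that
some subsidy makes WEF, called \emph{WEF-able}, and showed how to recognize
them in polynomial time. For additive valuations they obtained a total
subsidy of at most $(W-\wmin)V/\gcd(\ww)$, against a lower bound of
$(W/\wmin-1)V$. Here the weights $w_i$ are integers, $W$ is their sum, and
$V$ bounds the value of an item.

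These results pay arbitrary fractions of a unit of money, even when all
values are integers. Actual payments come in cents, and compensation in
vouchers or days of leave comes in larger units. We call the unit a
\emph{coin}, and ask: \emph{how much subsidy does WEF require when it must
be paid in whole coins?}

With equal entitlements there is nothing to ask. The minimum subsidies are
sums and differences of bundle values \citep{HS19}, so integer values give
integer subsidies. With different entitlements one might expect a small
rounding cost. The next two examples show that the effect is much larger.

\begin{example}[A WEF-able allocation that coins cannot repair]
\label{ex:three}
Three agents have weights $2,3,5$. Agent $i$ holds item $o_i$, and the
values are
\[
\begin{array}{c|ccc}
 & o_1&o_2&o_3\\ \hline
v_1&1&2&0\\
v_2&1&3&4\\
v_3&0&0&0
\end{array}
\]
The subsidies $(\frac13,0,\frac56)$ make this allocation WEF. Under any WEF
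subsidies, the three numbers
\[
\frac{1+p_1}{2}-\frac{2+p_2}{3},\qquad
\frac{3+p_2}{3}-\frac{4+p_3}{5},\qquad
\frac{p_3}{5}-\frac{p_1}{2}
\]
are non-negative, and their sum is $\frac1{30}$. With integer subsidies
they would be multiples of $\frac16$, $\frac1{15}$ and $\frac1{10}$
respectively, which is impossible.
\end{example}

\begin{example}[Choosing another allocation can be expensive]
\label{ex:four}
Four partners own $24$, $25$, $25$ and $26$ percent of a firm that has $49$
identical items. The first two value an item at $V\ge2$ coins, and the last
two at $V-1$ coins. With divisible money, the bundle sizes $(12,13,12,12)$
and the subsidies $(0.48V,\,0,\,V-\frac12,\,1.52V-1)$ are WEF and cost less
than $3V$. With whole coins, every WEF outcome leaves the last two partners
without items and costs at least $51(V-1)$ (see the proof of
Proposition~\ref{prop:lower}). If an item is worth about \$1{,}000, paying
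in whole cents raises the subsidy from about \$3{,}000 to about
\$51{,}000.
\end{example}

\subsection{Our Results}
We assume additive valuations with item values in $\{0,\dots,V\}$, and
scale the rational entitlements to integers with $\gcd(\ww)=1$. For a
nonempty set $A$ of agents, let $g(A)$ be the greatest common divisor of
their weights. With $N$ the set of all agents, define
\[
\lambda_A:=g(A)\,g(N\setminus A),\qquad
\lambda:=\min_{\emptyset\ne A\subsetneq N}\lambda_A,\qquad
\mu:=\min\{\lambda,\wmin\}.
\]

Our main result (Theorem~\ref{thm:main}) is that, for every weight vector,
the worst-case total subsidy in coins is
\[
W+\frac{WV}{\mu}\qquad\text{up to a factor } O(n).
\]
For two or three agents $\mu=\wmin$, so the second term is of an order that
divisible money already requires. From four agents on, $\lambda$ can be
much smaller than $\wmin$, and for random weights it is typically bounded.
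The subsidy is then of order $WV$: it grows with the \emph{number of
shares}, even if all partners own almost the same fraction of them. For
such weights, the guarantee of the matching algorithm of \citet{source} has
the right order once money comes in coins. Table~\ref{tab:results} lists
the bounds.

For a \emph{given allocation}, we characterize the weight vectors under
which WEF-ability always implies WEF-ability with coins
(Theorem~\ref{thm:char}). In general, deciding whether coins suffice is
NP-complete, even for binary additive valuations (Theorem~\ref{thm:np}).

Finally, we consider \emph{tolerating a little envy}. Rounding subsidies up
leaves envy of at most one coin, so the loss above is a price for precision
below one coin. We show that this threshold is sharp. For every
$\varepsilon<1$, some fixed number of agents with comparable weights need a
subsidy of order $WV$ even when envy of $\varepsilon$ coins is allowed
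(Theorem~\ref{thm:eps}).

\begin{table}[ht]
\centering
\caption{Worst-case total subsidy in whole coins, for integer weights with
$\gcd(\ww)=1$ and any number of items (Theorem~\ref{thm:main} and
Corollary~\ref{cor:cases}).}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting}&\textbf{Lower bound}&\textbf{Upper bound}\\ \hline
Additive&$\max\{W-1,\frac{W(V-1)}{2\mu}\}$
 &$\min\{(W-1)V,\;W+\frac{8nWV}{\mu}\}$\\ \hline
Additive, $n\le3$&$\max\{W-1,\frac{W(V-1)}{2\wmin}\}$
 &$W+\frac{24WV}{\wmin}$\\ \hline
Additive, $n\ge4$, pairwise coprime weights
 &$(1-\frac2n)W(V-1)$&$(W-1)V$\\ \hline
Binary additive&$W-1$&$W-1$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Equal entitlements.}
\citet{HS19} expressed minimum subsidies as longest paths in the envy
graph. \citet{BDNSV20} showed that $V$ per agent suffices for additive
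goods, and \citet{LMS26} extended this to mixtures of goods and chores.
Subsidies in $\{0,1\}$ suffice for dichotomous valuations \citep{BKNS22}.
\citet{BBDJK25} study the removal of envy by adding indivisible goods. A
coin is such a good, valued equally by everyone.

\paragraph{Different entitlements with subsidies.}
The closest work is \citet{source}, whose model we use. Besides the results
above, they bound the total subsidy by $W/\wmin-1$ for binary additive
valuations. For identical items, with agents sorted by decreasing value,
their Theorem~8.4 gives the bound
\begin{equation}\label{eq:identical}
V\sum_{2\le i\le n}\ \sum_{1\le j\le i}\frac{w_i}{w_j}.
\end{equation}
Both bounds depend only on ratios of weights, and both fail for coins.
Related work treats weighted house allocation \citep{DCWXZ24}, the link
between WEF-ability and lotteries \citep{PV26}, and tight subsidies for
weighted proportionality, obtained by a fixed-point argument
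\citep{GSW26}. All of it uses divisible money. We know of no earlier study
of WEF with integer subsidies.

\paragraph{Techniques.}
For a fixed allocation, our problem is a monotone integer system with two
variables per inequality. General systems of this kind are NP-complete
\citep{Lag85} and solvable in pseudo-polynomial time \citep{HN94}. Our
reduction uses the Chinese-remainder encoding of \citet{SM73}. Our upper
bound builds on the rounds and the telescoping of \citet{BDNSV20}, the
rounding of nested quotas of \citet{BCKM13}, and the continuous-time view
of weighted picking sequences used by \citet{WZZ23}.

\section{Model}
\paragraph{Agents and valuations.}
Write $[t]=\{1,\dots,t\}$. There is a set $N=[n]$ of $n\ge2$ agents and a
set $M$ of $m$ items. Valuations are additive, with
$v_i(o)\in\{0,\dots,V\}$ for an integer $V\ge1$. They are \emph{binary} if
$V=1$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $M$ into
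possibly empty bundles. For $S\subseteq N$, $\one_S$ is the indicator
vector of $S$. Floors and inequalities of vectors are coordinatewise.

\paragraph{Entitlements.}
The weights $w_i$ are positive integers with $\gcd(\ww)=1$. Let
$w(A)=\sum_{i\in A}w_i$, $W=w(N)$, and $\LL_i=\frac1{w_i}\ZZ$. Note that
$\LL_i+\LL_j=\frac1{\lcm(w_i,w_j)}\ZZ$ and
$\bigcap_{i\in A}\LL_i=\frac1{g(A)}\ZZ$.

\paragraph{Envy and coins.}
An \emph{outcome} $(X,\pp)$, with $\pp\in\mathbb R^n_{\ge0}$, is WEF if
$\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j}{w_j}$ for all $i,j$. It is
\emph{whole} if $\pp$ is an integer vector.

\begin{definition}
An allocation is \emph{WEF-able} if it belongs to a WEF outcome, and
\emph{payable} if it belongs to a whole WEF outcome. The \emph{worst-case
subsidy} $C(\ww,V)$ is the supremum, over all item sets and valuations, of
the least value of $\sum_i p_i$ in a whole WEF outcome.
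\end{definition}

The \emph{level} of agent $i$ is $y_i=(v_i(X_i)+p_i)/w_i$. An outcome is
whole exactly when $y_i\in\LL_i$ for all $i$. It is WEF exactly when
\begin{equation}\label{eq:system}
y_j\le y_i+c_{ij}\quad\text{for all }i\ne j,\qquad\text{where }
c_{ij}:=\frac{v_j(X_j)-v_i(X_j)}{w_j}\in\LL_j .
\end{equation}
Adding a constant to all levels preserves \eqref{eq:system}. So $X$ is
WEF-able exactly when \eqref{eq:system} has a real solution, that is, when
the arc lengths $c_{ij}$ create no negative cycle. This restates the
characterization of \citet{source}.

Call $y\in\mathbb R^n$ \emph{compatible} if $y_i-y_j\in\LL_i+\LL_j$ for all
$i,j$. Compatible vectors form an additive group, which contains the level
vectors of all whole outcomes.

\begin{lemma}\label{lem:crt}
Let $y$ be a compatible solution of \eqref{eq:system}, and put
$\pi_i=v_i(X_i)/w_i-y_i$. Then $X$ belongs to a whole WEF outcome with
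$p_i<w_i(1+\max_j\pi_j-\pi_i)$ for all $i$.
\end{lemma}
\begin{proof}
Shifting $y$ does not affect the claim, so assume $y_1=0$. Let
$\Lambda=\lcm(\ww)$. Each $\Lambda y_i$ is an integer, and
$\Lambda(y_i-y_j)$ is divisible by
$\Lambda/\lcm(w_i,w_j)=\gcd(\Lambda/w_i,\Lambda/w_j)$. By the Chinese
remainder theorem for arbitrary moduli, some integer $z$ satisfies
$z\equiv-\Lambda y_i\pmod{\Lambda/w_i}$ for all $i$. Choose
$\alpha\in z/\Lambda+\ZZ$ with $\max_j\pi_j\le\alpha<\max_j\pi_j+1$. Then
$y_i+\alpha\in\LL_i$, and the subsidies $p_i=w_i(\alpha-\pi_i)\ge0$ produce
the levels $y_i+\alpha$.
\end{proof}

The next lemma explains the role of $\lambda$.

\begin{lemma}\label{lem:step}
For every $S\subseteq N$, every closed interval of length $1/\lambda$
contains a number $\tau$ such that $\tau\one_S$ is compatible.
\end{lemma}
\begin{proof}
If $S$ is $\emptyset$ or $N$, any $\tau$ works. Otherwise take a multiple
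of $1/\lambda_S$. The numbers $g(S)$ and $g(N\setminus S)$ are coprime, so
$\lambda_S$ divides $\lcm(w_i,w_j)$ whenever $i\in S$ and $j\notin S$.
\end{proof}

\section{Characterization for a Given Allocation}
We first determine which weights admit an allocation like that of
Example~\ref{ex:three}. To construct instances, it is enough to specify the
numbers $c_{ij}$.

\begin{observation}\label{obs:realize}
Every family $c_{ij}\in\LL_j$ arises from binary additive valuations.
Indeed, let $b=\max_{i\ne j}|w_jc_{ij}|$ and give each agent $j$ a bundle
of $2b$ items. Let $j$ value $b$ of them, and let each $i\ne j$ value
$b-w_jc_{ij}$ of them.
\end{observation}

\begin{definition}
Agent $k$ is \emph{regular} if $w_k$ divides $\lcm(w_i,w_j)$ for every two
distinct agents $i,j$ other than $k$. Equivalently,
$\LL_k\subseteq\LL_i+\LL_j$ for all such $i,j$.
\end{definition}

\begin{theorem}\label{thm:char}
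The following are equivalent for a weight vector $\ww$:
\begin{enumerate}
\item For all valuations, every WEF-able allocation is payable.
\item For all binary valuations, every WEF-able allocation is payable.
\item At most one agent is irregular, or $n=3$ and at most two agents are
irregular.
\end{enumerate}
\end{theorem}
For instance, the conditions hold if all agents but one have the same
weight, and in particular if $n=2$. They hold for $(1,2,3)$ and
$(6,10,15,30)$, and fail for $(2,3,5)$ and $(1,1,2,2)$.

\begin{proof}
The implication $1\Rightarrow2$ is immediate.

$3\Rightarrow1$. Let $X$ be WEF-able and choose a root $r\in N$. The
shortest-path distances $y$ from $r$ solve \eqref{eq:system}. They come
with a spanning tree, directed away from $r$, whose arcs $(h,k)$ satisfy
$y_k=y_h+c_{hk}$. Call the tree \emph{good} if every vertex other than the
root and the leaves is regular.

If the tree is good, then $y$ is compatible. To see this, write $y_i-y_j$
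as a signed sum of the numbers $c_{hk}\in\LL_k$ along the tree path between
$i$ and $j$. Each head $k$ is $i$, or $j$, or a non-root vertex with a
child. In every case $\LL_k\subseteq\LL_i+\LL_j$. By Lemma~\ref{lem:crt},
it therefore suffices to find a good tree.

If at most one agent is irregular, choose $r$ so that all others are
regular. Now let $n=3$ with agent $3$ regular. The tree rooted at $1$ is
good unless it is $1\to2\to3$, and the tree rooted at $2$ is good unless it
is $2\to1\to3$. If both exceptions occur, then $c_{12}+c_{23}\le c_{13}$
and $c_{21}+c_{13}\le c_{23}$. Since $c_{12}+c_{21}\ge0$, both are
equalities. So the star rooted at $1$ is also a shortest-path tree, and it
is good.

$2\Rightarrow3$. Suppose condition 3 fails. We give some constraints of the
form \eqref{eq:system} that have a real solution but none in
$\prod_i\LL_i$. Taking the remaining $c_{ij}$ large and applying
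Observation~\ref{obs:realize} then refutes condition 2.

\underline{Case 1:} $n=3$. All agents are irregular, so each
$\lcm(w_i,w_j)$ is a proper divisor of $\Lambda=\lcm(\ww)$. As
$\LL_1+\LL_2+\LL_3=\frac1\Lambda\ZZ$, we can choose
$c_{12}+c_{23}+c_{31}=1/\Lambda$. These three constraints have a real
solution. In a solution in $\prod_i\LL_i$, each slack $y_i+c_{ij}-y_j$
would lie in $\LL_i+\LL_j$, and hence be $0$ or at least $2/\Lambda$. But
the slacks sum to $1/\Lambda$.

For $n\ge4$ we use distinct agents $i,j,k,l$ and numbers $b\le a$ with
$a\in\LL_k$ and $b\in\LL_l$. Setting $c_{ik}=c_{ki}=c_{jl}=c_{lj}=0$,
$c_{lk}=a$ and $c_{kl}=-b$ gives the constraints
\begin{equation}\label{eq:gadget}
y_i=y_k,\qquad y_j=y_l,\qquad b\le y_k-y_l\le a,
\end{equation}
which have a real solution.

\underline{Case 2:} some prime power $q$ divides two weights $w_k,w_l$ and
does not divide two others $w_i,w_j$. Take $a=b=1/q$. Then
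\eqref{eq:gadget} forces $y_i-y_j=1/q\notin\LL_i+\LL_j$.

\underline{Case 3:} $n\ge4$, and every prime power dividing two weights
divides all weights but at most one. Let $G$ be the least common multiple
of the numbers $\gcd(w_h,w_{h'})$, $h\ne h'$. Every prime power dividing
$G$ then divides all weights but at most one. Let $k,l$ be irregular, and
let $i,j$ be two other agents.

Some prime power divides $w_k$ and fails to divide two weights, so it does
not divide $G$. Thus $G/w_k$ is not an integer, and likewise $G/w_l$ is
not. Put $e_k=G/\gcd(G,w_k)$ and $e_l=G/\gcd(G,w_l)$. These are coprime:
for a common prime factor, its largest power dividing $G$ would divide
neither $w_k$ nor $w_l$. Choose an integer $z$ with
$z\equiv\lfloor G/w_k\rfloor\pmod{e_k}$ and
$z\equiv\lfloor G/w_l\rfloor\pmod{e_l}$.

The set $G\LL_k$ contains $G/w_k+e_k\ZZ$, so the open interval
$(z/G,(z+1)/G)$ contains some $a\in\LL_k$. Likewise it contains some
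$b\in\LL_l$. Exchanging $k$ and $l$ if needed, $b\le a$. A solution of
\eqref{eq:gadget} in $\prod_h\LL_h$ would have $y_k,y_l\in\frac1G\ZZ$, but
$[b,a]$ contains no multiple of $1/G$.
\end{proof}

WEF-ability can be checked by looking for a negative cycle. Payability is
harder.

\begin{theorem}\label{thm:np}
With weights written in binary, deciding whether a given allocation is
payable is NP-complete. This holds even for WEF-able allocations and binary
additive valuations.
\end{theorem}
\begin{proof}
If $\pp\ge\ww$, subtracting $\ww$ preserves WEF. So a payable allocation
has a whole WEF outcome with $p_i<w_i$ for some $i$. Then
$p_j/w_j\le y_i<mV+1$ for all $j$, which gives a certificate of polynomial
size.

For hardness we reduce from 3-colorability. Assign the first odd primes
$q_x$ to the vertices $x$ of a graph, and let $P$ be their product. An
integer $z$ \emph{passes the test} $(s,q,a)$ if $(z-s)\bmod q\le a$. We use
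two kinds of tests:
\begin{itemize}
\item for each vertex $x$, the test $(0,q_x,2)$, which says that
$z\bmod q_x\in\{0,1,2\}$;
\item for each edge $xx'$ and color $t\in\{0,1,2\}$, the test
$(t+1,\,q_xq_{x'},\,q_xq_{x'}-2)$, which says that
$z\not\equiv t\pmod{q_xq_{x'}}$.
\end{itemize}
By the Chinese remainder theorem, some $z$ passes all tests exactly when
the graph is 3-colorable.

Create agents $h_0,\dots,h_3$ of weight $P$, with $c_{h_sh_t}=(s-t)/P$.
Their constraints say that $Py_{h_s}=z-s$ for a common number $z$. For each
test $(s,q,a)$, create an agent $j$ of weight $P/q$, with $c_{h_sj}=0$ and
$c_{jh_s}=a/P$. Its constraints say that
\[
0\le(z-s)-Py_j\le a .
\]
Let $b$ be $3$ plus the largest $a$ in a test, and set all other
$c_{ij}=b/w_j$. These last constraints are redundant, because every $Py_i$
lies in $[z-b,z]$.

The system has the real solution $Py_j=z-s$, for any $z$. A solution lies
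in $\prod_i\LL_i$ exactly when $z$ is an integer and each $Py_j$ is a
multiple of the corresponding $q$. Such a solution exists exactly when some
integer passes all tests. The numbers $|w_jc_{ij}|$ are polynomially
bounded, so Observation~\ref{obs:realize} gives an instance of polynomial
size.
\end{proof}

\section{Additive Valuations}
In this section the allocation may be chosen. We begin with lower bounds.

\begin{proposition}\label{prop:lower}
For every $\ww$ and $V$, and every $\emptyset\ne A\subsetneq N$,
\[
C(\ww,V)\ \ge\ \max\left\{W-1,\ \ \frac{W-\wmin}{\wmin}(V-1),\ \
\frac{W-w(A)}{\lambda_A}(V-1)\right\}.
\]
Each of the three bounds holds even for identical items.
\end{proposition}
\begin{proof}
For the first bound, take one item that everyone values at $1$. All levels
are equal and positive. They lie in $\bigcap_i\LL_i=\ZZ$, so the utilities
sum to at least $W$, and the subsidies to at least $W-1$.

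The second bound uses the single-item instance of \citet{source}. An agent
of weight $\wmin$ values the item at $V$, and the others at $V-1$. She must
receive it, since otherwise there is a negative cycle of length two. Every
other agent $j$ then needs $p_j\ge w_j(V-1)/\wmin$.

For the third bound, let $B=N\setminus A$. Take
$m=\sum_{i\in A}\lceil w_i/\lambda_A\rceil$ items, valued at $V$ in $A$ and
at $V-1$ in $B$. In a whole WEF outcome, \eqref{eq:system} gives all agents
in $A$ a common level $y_A\in\frac1{g(A)}\ZZ$, and all agents in $B$ a
common level $y_B\in\frac1{g(B)}\ZZ$. So $y_A-y_B$ is a multiple of
$1/\lambda_A$. The constraints between the groups read
\[
\frac{|X_j|}{w_j}\le y_A-y_B\le\frac{|X_i|}{w_i}
\qquad(i\in A,\ j\in B).
\]
If an agent in $B$ had an item, then $y_A-y_B\ge1/\lambda_A$, and the
agents in $A$ would hold at least $m$ further items. So $B$ receives
nothing, and some $i\in A$ has $|X_i|/w_i\ge1/\lambda_A$. To avoid envying
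$i$, each $j\in B$ needs $p_j\ge w_j(V-1)/\lambda_A$.
\end{proof}

A first upper bound follows directly from known results.

\begin{proposition}\label{prop:clone}
$C(\ww,V)\le(W-1)V$.
\end{proposition}
\begin{proof}
Replace each agent $i$ by $w_i$ copies of weight one. By \citet{BDNSV20},
iterated maximum matching gives the copies an allocation whose minimum
envy-eliminating subsidies are at most $V$ each. By \citet{HS19}, these
subsidies are costs of longest paths in the envy graph, hence integers, and
one of them is zero. Give each agent the items and coins of her copies.
Averaging the no-envy inequalities over all copies of $i$ and all copies of
$j$ gives the WEF inequality for $(i,j)$.
\end{proof}

The allocation in this proof is the one computed by Algorithm~1 of
\citet{source}. When $\mu$ is large, however, the bound is far above
Proposition~\ref{prop:lower}, and we need a different construction.

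The idea is to let agent $j$ hold her items one after another, each for
$1/w_j$ units of time. Each agent also has an integer \emph{clock} that
runs down to zero, and her level is the integral of her clock. We arrange
that the items held at each moment satisfy an analogue of
\eqref{eq:system} with respect to the clocks, so that integration gives
WEF. If the clocks of a set $S$ drop by one at time $\tau$, this
contributes $\tau\one_S$ to the level vector. By Lemma~\ref{lem:step}, a
freedom of $1/\lambda$ in choosing $\tau$ makes this contribution
compatible. We first construct real-valued clocks with such freedom, and
then round them.

\subsection{Allocation in Rounds}
Fix an instance, and put
\[
\eta:=\frac1{\wmin},\qquad \delta:=2\eta+\frac2\lambda\le\frac4\mu .
\]
Choose an integer $K\ge2$ with $\wmin\delta(K-1)n\ge m$. Let $\mathcal P$
be the convex hull of the permutations of $(1,\dots,n)$. In the next lemma,
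$u(k)$ is the vector of clocks in round $k$, and $t_j(k)$ is a deadline for
agent $j$ in that round. Agents whose clocks are about to drop further get
later deadlines.

\begin{lemma}\label{lem:rounds}
There are real vectors $(V+1)\one_N=u(0)\ge u(1)\ge\dots\ge u(K)=u(K+1)=0$,
vectors $\rho(1),\dots,\rho(K)\in\mathcal P$, an allocation $X$, and a
round $\kappa(o)\in[K+1]$ for each item, with the following properties.
Write
\[
d(k)=u(k)-u(k+1),\qquad t_j(k)=\delta\bigl((k-1)n+\rho_j(k)\bigr),\qquad
m_j(k)=|\{o\in X_j:\kappa(o)\le k\}|.
\]
\begin{enumerate}
\item[(a)] If $o\in X_j$ and $\kappa(o)=k$, then for all $i\in N$,
\[
v_i(o)\le u_i(k-1)\qquad\text{and}\qquad
v_j(o)-u_j(k)\ge\max\{0,\ v_i(o)-u_i(k)\}.
\]
\item[(b)] For $k\in[K]$, the vector $\rho(k)$ maximizes $d(k)\cdot\rho$
over $\rho\in\mathcal P$.
\item[(c)] For $k\in[K]$ and $j\in N$, we have $m_j(k)/w_j<t_j(k)+\eta$. If
$d_j(k)>0$, then also $m_j(k)/w_j>t_j(k)-\eta$.
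\end{enumerate}
\end{lemma}
\begin{proof}
Consider the compact convex set of triples $(d,\rho,f)$ in which
\begin{itemize}
\item each $d_j=(d_j(0),\dots,d_j(K))$ is non-negative with sum $V+1$;
\item $\rho(k)\in\mathcal P$ for each $k\in[K]$;
\item $f_o$ is a probability distribution on $N\times[K+1]$ for each item
$o$.
\end{itemize}
A triple determines $u_j(k)=\sum_{l\ge k}d_j(l)$, the deadlines $t_j(k)$,
and the fractional counts $a_j(k)=\sum_o\sum_{l\le k}f_o(j,l)$. Set
$a_j(0)=t_j(0)=0$.

Call $(j,k)$ \emph{admissible} for $o$ if the inequalities in (a) hold for
all $i$. An admissible pair exists. Take the first $k\ge1$ with
$\max_i(v_i(o)-u_i(k))\ge0$, which exists because $u(K+1)=0$, and take $j$
attaining this maximum.

Map $(d,\rho,f)$ to the set of triples $(d',\rho',f')$ in which
\begin{itemize}
\item each $d'_j$ maximizes
$\sum_{k=0}^K d'_j(k)\bigl(a_j(k)-w_jt_j(k)\bigr)$;
\item each $\rho'(k)$ maximizes $d(k)\cdot\rho'(k)$;
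\item each $f'_o$ is supported on pairs that are admissible for $o$ under
$d$.
\end{itemize}
These sets are nonempty and convex. The graph of the map is closed, because
the objectives are continuous and admissibility is a closed condition on
$d$. By Kakutani's theorem there is a fixed point $(d,\rho,f)$. It
satisfies (b).

Fix $j$, and let $e=\max_{0\le k\le K}(a_j(k)-w_jt_j(k))$, which is
non-negative because of the term $k=0$. Every $k$ with $d_j(k)>0$ attains
this maximum. Suppose $e>0$, and take the smallest $k$ with $d_j(k)>0$.
Then $a_j(k)>0$, so some pair $(j,l)$ with $l\le k$ is admissible for some
item $o$. This gives $v_j(o)\ge u_j(l)=V+1$, a contradiction. Hence
\[
a_j(k)\le w_jt_j(k),\qquad\text{with equality whenever }d_j(k)>0 .
\]
Since $w_jt_j(K)>m$, we obtain $u(K)=d(K)=0$.

It remains to round $f$. View it as a flow in which item $o$ sends
$f_o(j,k)$ to each admissible node $(j,k)$. Node $(j,k)$ forwards $a_j(k)$
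to $(j,k+1)$, or to a sink if $k=K+1$. Give this forwarding arc the lower
bound $\lfloor a_j(k)\rfloor$ and the capacity $\lceil a_j(k)\rceil$. By
flow integrality, there is an integral feasible flow in which every item
sends one unit. It assigns each item an admissible pair, which gives (a).
It also satisfies $|m_j(k)-a_j(k)|<1$, which gives (c).
\end{proof}

\subsection{Paying in Whole Coins}
We now find subsidies for the allocation $X$ of Lemma~\ref{lem:rounds}.

\paragraph{Splitting rounds into steps.}
Fix $k\in[K]$. Let $d_{(1)}\le\dots\le d_{(n)}$ be the sorted entries of
$d(k)$, and let $d_{(0)}=0$. Round $k$ consists of the \emph{steps}
$r=(k-1)n+s$, for $0\le s<n$, with
\[
h_r=d_{(s+1)}-d_{(s)},\qquad S_r=\{j:d_j(k)>d_{(s)}\}.
\]
The vectors $h_r\one_{S_r}$ of round $k$ sum to $d(k)$. Define
$\gamma(r)=\sum_{r'\ge r}h_{r'}\one_{S_{r'}}$ for $r=0,\dots,Kn$, and
extend $\gamma$ linearly between consecutive integers. This path is
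non-increasing, and $\gamma((k-1)n)=u(k)$ for $k\in[K+1]$.

Suppose $h_r>0$. Then exactly $s$ agents lie outside $S_r$, and every
permutation maximizing $d(k)\cdot\rho$ gives them the entries $1,\dots,s$.
By (b), $\rho(k)$ is a convex combination of such permutations. So
$\rho_j(k)\le s$ outside $S_r$, and $\rho_j(k)\ge s+1$ inside $S_r$. As
$d_j(k)>0$ inside $S_r$, property (c) gives
\begin{equation}\label{eq:gap}
\frac{m_j(k)}{w_j}<r\delta+\eta\quad(j\notin S_r),\qquad\quad
\frac{m_j(k)}{w_j}>(r+1)\delta-\eta\quad(j\in S_r).
\end{equation}

\paragraph{Scheduling the steps.}
In step $r$ all moving coordinates of $\gamma$ fall by the same amount.
Hence
\[
\lfloor\gamma(r)\rfloor-\lfloor\gamma(r+1)\rfloor
=\lfloor h_r\rfloor\one_{S_r}+\one_{S'_r}
\]
for some $S'_r\subseteq S_r$. The interval
$[r\delta+\eta,(r+1)\delta-\eta]$ has length $2/\lambda$. By
Lemma~\ref{lem:step}, we can choose $\tau_r$ in its first half and
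$\tau'_r$ in its second half so that $\tau_r\one_{S_r}$ and
$\tau'_r\one_{S'_r}$ are compatible.

Define a non-decreasing function $x(\tau)$ for $\tau>0$ as follows. It
equals $0$ on $(0,\tau_0]$, it equals $r+\lfloor h_r\rfloor/h_r$ on
$(\tau_r,\tau'_r]$, and it equals $r+1$ on $(\tau'_r,\tau_{r+1}]$. Here
$0/0=0$ and $\tau_{Kn}=\infty$. For every step $r$,
\begin{equation}\label{eq:time}
\tau\le r\delta+\eta\ \Rightarrow\ x(\tau)\le r,\qquad\quad
\tau>(r+1)\delta-\eta\ \Rightarrow\ x(\tau)\ge r+1 .
\end{equation}
The integer clocks are $Z(\tau)=\lfloor\gamma(x(\tau))\rfloor$. They drop
by $\lfloor h_r\rfloor\one_{S_r}$ at time $\tau_r$ and by $\one_{S'_r}$ at
time $\tau'_r$, and they end at zero. Therefore
\begin{equation}\label{eq:y}
y:=\int_0^\infty Z(\tau)\,d\tau
=\sum_r\bigl(\lfloor h_r\rfloor\,\tau_r\one_{S_r}+\tau'_r\one_{S'_r}\bigr)
\quad\text{is compatible.}
\end{equation}

\paragraph{Scheduling the items.}
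List the items of $X_j$ in order of their rounds. Append infinitely many
dummy items of round $K+1$, valued at zero by all agents; these also
satisfy (a). Let $o_j(\tau)$ be entry number $\lceil w_j\tau\rceil$ of the
list. Then, for $i\in N$ and $k\in[K]$,
\begin{equation}\label{eq:slots}
\int_0^\infty v_i(o_j(\tau))\,d\tau=\frac{v_i(X_j)}{w_j},\qquad\quad
\kappa(o_j(\tau))\le k\iff\tau\le\frac{m_j(k)}{w_j}.
\end{equation}

\begin{lemma}\label{lem:moment}
For all $\tau>0$ and $i,j\in N$, the item $o=o_j(\tau)$ satisfies
\[
v_j(o)-Z_j(\tau)\ge\max\{0,\ v_i(o)-Z_i(\tau)\}.
\]
\end{lemma}
\begin{proof}
Let $x=x(\tau)$. It suffices to prove the inequality with $\gamma(x)$ in
place of $Z(\tau)$. Since values are integers, taking ceilings then gives
the claim. By (a), the inequality holds with $\gamma(x_0)$, where
$x_0=(\kappa(o)-1)n$. So assume $x\ne x_0$.

\underline{Case 1:} $x>x_0$. Consider a step $r$ with $h_r>0$ and
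$x_0\le r<x$. Its round $k$ is at least $\kappa(o)$, so
$\tau\le m_j(k)/w_j$ by \eqref{eq:slots}. If $j\notin S_r$, then
\eqref{eq:gap} and \eqref{eq:time} give $x\le r$, a contradiction. So $j$
belongs to every such $S_r$. From $x_0$ to $x$, coordinate $j$ of $\gamma$
therefore falls at least as much as any other, and the inequality is
preserved.

\underline{Case 2:} $x<x_0$. Consider a step $r$ with $h_r>0$ and
$x<r+1\le x_0$. Its round $k$ is less than $\kappa(o)$, so
$\tau>m_j(k)/w_j$. If $j\in S_r$, then \eqref{eq:gap} and \eqref{eq:time}
give $x\ge r+1$, a contradiction. Hence $\gamma_j(x)=\gamma_j(x_0)$, while
$\gamma_i(x)\ge\gamma_i(x_0)$. Again the inequality is preserved.
\end{proof}

\begin{lemma}\label{lem:lag}
For all $\tau>0$ and $j\in N$, we have
$v_j(o_j(\tau+2n\delta))\le Z_j(\tau)$.
\end{lemma}
\begin{proof}
Let $o=o_j(\tau+2n\delta)$ and $k=\kappa(o)$. If $k=K+1$, then
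$v_j(o)\le u_j(K)=0$. Otherwise, \eqref{eq:slots} and (c) give
$\tau+2n\delta<kn\delta+\eta$, that is, $\tau<(k-2)n\delta+\eta$. As
$\tau>0$ and $\eta<\delta$, we have $k\ge2$. By \eqref{eq:time},
$x(\tau)\le(k-2)n$, and so $\gamma_j(x(\tau))\ge u_j(k-1)\ge v_j(o)$.
Taking floors finishes the proof.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For integer weights with $\gcd(\ww)=1$ and additive valuations with item
values in $\{0,\dots,V\}$, there is a whole WEF outcome with
$p_i<w_i(1+8nV/\mu)$ for every agent $i$. Moreover,
\[
\max\left\{W-1,\ \frac{W(V-1)}{2\mu}\right\}\ \le\ C(\ww,V)\ \le\
\min\left\{(W-1)V,\ \ W+\frac{8nWV}{\mu}\right\}.
\]
\end{theorem}
\begin{proof}
Take $X$ from Lemma~\ref{lem:rounds} and $y$ from \eqref{eq:y}, and put
$\pi_j=v_j(X_j)/w_j-y_j$. Integrating Lemma~\ref{lem:moment} over $\tau$
shows that $y$ solves \eqref{eq:system} and that $\pi_j\ge0$. By
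Lemma~\ref{lem:lag},
\[
\frac{v_j(X_j)}{w_j}
=\int_0^{2n\delta}v_j(o_j(\tau))\,d\tau
+\int_0^\infty v_j(o_j(\tau+2n\delta))\,d\tau
\le 2n\delta V+y_j .
\]
So $0\le\pi_j\le8nV/\mu$, and Lemma~\ref{lem:crt} gives the required
outcome. With Proposition~\ref{prop:clone}, this proves the upper bound.

For the lower bound, apply Proposition~\ref{prop:lower} with $A$ the
lighter side of a split attaining $\lambda$. Both $W-w(A)$ and $W-\wmin$
are at least $W/2$.
\end{proof}

The lower bound is at least a constant multiple of $W+WV/\mu$, so the two
bounds are within a factor $O(n)$ of each other.

\subsection{Special Cases and Tightness}
\begin{corollary}\label{cor:cases}
\leavevmode
\begin{enumerate}
\item For binary additive valuations, $C(\ww,1)=W-1$.
\item If $n\le3$, then $\mu=\wmin$ and $C(\ww,V)=\Theta(W+WV/\wmin)$.
\item If $n\ge4$ and the weights are pairwise coprime, then
$C(\ww,V)\ge(1-\frac2n)W(V-1)$.
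\item Draw $n\ge4$ weights independently and uniformly from $[L]$, and
divide them by their greatest common divisor. For each integer $T\ge1$,
with probability at least $1-2/T$ we have $C(\ww,V)\ge W(V-1)/(2T^2)$. As
$n\to\infty$, with probability $1-o(1)$ we have
$C(\ww,V)\ge(1-o(1))W(V-1)$, uniformly in $L$ and $V$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is Theorem~\ref{thm:main} with $V=1$. If $n\le3$, every split has a
side with a single agent, so $\lambda\ge\wmin$; this gives part 2. For part
3, apply Proposition~\ref{prop:lower} with $A$ consisting of the two
lightest agents, so that $\lambda_A=1$.

For part 4, an integer $q$ divides $k$ given draws with probability at most
$q^{-k}$. Fix a split with at least two agents on each side. Each side has
greatest common divisor above $T$ with probability at most
$\sum_{q>T}q^{-2}\le1/T$, and if neither does, then $\lambda\le T^2$. For
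the last claim let $A=[k]$ with $k=\lceil\sqrt n\,\rceil$. For large $n$,
the probability that $\lambda_A\ne1$ is at most
$2\sum_{q\ge2}q^{-k}=o(1)$. By symmetry $w(A)/W$ has mean $k/n$, so it is
$o(1)$ with probability $1-o(1)$. Now apply Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}\label{rem:n}
Neither side of Theorem~\ref{thm:main} can be improved by more than a
constant factor for all weight vectors. For the lower bound, this follows
from pairwise coprime weights with $n\ge4$, where $\mu=1$.

For the upper bound we adapt the staircase instance of
\citet[Section~8]{source}. Take primes $q_1<\dots<q_n<2q_1$ and
$w_i=\prod_{j\ne i}q_j$. Then $\lambda=\prod_jq_j$, so $\mu=\wmin$ and
$W/\mu\le2n$. Let $V\ge2n$ and $k=\lfloor n/2\rfloor$, and take $k(k+1)/2$
identical items that agent $i$ values at $V-i+1$. The cycles of length two
force $|X_1|/w_1\ge\dots\ge|X_n|/w_n$. Since the weights decrease, the
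nonzero bundle sizes decrease strictly, and $|X_1|\ge k$. Each agent $j$
needs $p_j\ge\frac V2(w_j|X_1|/w_1-|X_j|)$. The total is at least
$\frac V4k(n-k-1)=\Omega(nWV/\mu)$, and for large $V$ the additive term $W$
is negligible.
\end{remark}

\section{Weighted Envy-Freeness up to a Fraction of a Coin}
The proof of Proposition~\ref{prop:lower} uses exact equality between the
levels of agents with the same valuation. We now show that a lower bound of
the same order can hold without exactness.

\begin{definition}
An outcome is \emph{WEF up to $\varepsilon$ coins} if
$\frac{v_i(X_i)+p_i}{w_i}\ge\frac{v_i(X_j)+p_j-\varepsilon}{w_j}$ for all
$i,j$.
\end{definition}

Rounding up the subsidies of a WEF outcome gives a whole outcome that is
WEF up to one coin, at an extra cost below $n$. For identical items and
weights within a factor two of each other, \eqref{eq:identical} then bounds
the total by $n(n+1)V+n$, independently of $W$. No smaller tolerance allows
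such a bound.

\begin{theorem}\label{thm:eps}
For every $\varepsilon\in[0,1)$ there are $n$ and $\beta>0$ with the
following property. For all sufficiently large $L$ and all $V\ge2$, there
is an instance with $n$ agents, identical items, and integer weights in
$[L,2L]$ with $\gcd(\ww)=1$, in which every whole outcome that is WEF up to
$\varepsilon$ coins has total subsidy at least $\beta W(V-1)$.
\end{theorem}
\begin{proof}
Fix an integer $Q>1/(1-\varepsilon)$, and let $D=Q!$ and $J=16D$. Let
$L\ge QJ$, so that $L\ge24D$. There are two groups $A$ and $B$, each with
one agent of every weight $L,L+1,\dots,L+QJ$. There are
$m=\lceil W/(4D)\rceil$ items, valued at $V$ in $A$ and at $V-1$ in $B$.
Consider a whole outcome that is WEF up to $\varepsilon$ coins. Its levels
satisfy $y_j\le y_i+c_{ij}+\varepsilon/w_j$. Let $y_A$ and $y_B$ be the
smallest levels in the two groups, and let $\Delta=y_A-y_B$.

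We first show that $y_A$ is close to a multiple of $1/D$. For $j\in A$, the
integer $w_jy_j$ lies in $[w_jy_A,\,w_jy_A+\varepsilon]$. So $w_jy_A$
avoids all the intervals $(z,z+1-\varepsilon)$ with $z\in\ZZ$. By
Dirichlet's approximation theorem, $qy_A\in\ZZ+\theta$ for some $q\in[Q]$
and some $\theta$ with $|\theta|\le1/Q<1-\varepsilon$. Using the weights
$L+sq$, we see that the numbers $Ly_A+s\theta$, for $s=0,\dots,J$, avoid
these intervals too. Consecutive numbers are too close to lie on opposite
sides of such an interval, so $J|\theta|\le1$. Thus $y_A$ is within $1/J$
of a multiple of $1/q$, and hence of $1/D$. The same holds for $y_B$.
Therefore $\Delta$ is within $1/(8D)$ of a multiple of $1/D$.

The constraints of the two agents with levels $y_A$ and $y_B$ give
\[
\frac{|X_j|}{w_j}\le\Delta+\frac1L\quad(j\in B),\qquad\quad
\frac{|X_i|}{w_i}\ge\Delta-\frac1L\quad(i\in A).
\]
As $w(A)=W/2\ge L$, the second inequality yields
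$\Delta\le\frac m{w(A)}+\frac1L\le\frac1{2D}+\frac2L<\frac7{8D}$. Hence
$\Delta\le\frac1{8D}$, and $|X_j|/w_j\le\frac1{6D}$ for all $j\in B$. So
$A$ holds at least $\frac W{4D}-\frac W{12D}=\frac W{6D}$ items, and some
$i\in A$ has $|X_i|/w_i\ge\frac1{3D}$. Comparing any $j\in B$ with this
agent gives
\[
\frac{p_j}{w_j}\ge(V-1)\left(\frac1{3D}-\frac1{6D}\right)-\frac1L
\ge\frac{V-1}{8D}.
\]
Multiplying by $w_j$ and summing over $B$ proves the claim with
$\beta=1/(16D)$.
\end{proof}

\section{Future Work}
The outcome in Theorem~\ref{thm:main} comes from a fixed point, and we do
not know how to find it in polynomial time. Remark~\ref{rem:n} suggests
that determining $C(\ww,V)$ up to an absolute constant will require more
information about the weights than $\mu$. The instances in
Theorem~\ref{thm:eps} use many agents when $\varepsilon$ is close to $1$,
which leaves open the smallest tolerance that makes the subsidy independent
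of the number of shares for each fixed $n$. It would also be interesting to
study budget-balanced transfers in whole coins, and valuations that are not
additive.

\end{document}
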